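# STABLE DECOMPOSITIONS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which decompositions $R=S+T$ of a maximal monotone mapping on $\mathbb R^d$ are inherited by every maximal monotone sequence converging graphically to $R$. The decomposition is given on an open convex part of the domain, and the approximations are to be split on its relatively compact convex subsets. On the line every decomposition is inherited. In dimension three and higher, $S$ must be a multiple of $R$ plus a skew affine mapping. In the plane the inherited decompositions are exactly those that solve a Cauchy–Riemann equation on the graph of $R$; for the identity mapping they are the holomorphic ones. No smoothness or strict monotonicity is assumed. An application to the linearized Monge–Ampère equation in the plane is given.

## 1. INTRODUCTION

We work in the Euclidean space $\mathbb R^d$. A mapping $R:\mathbb R^d\rightrightarrows\mathbb R^d$ is *monotone* when $\langle r-r',x-x'\rangle\ge0$ for all $r\in R(x)$ and $r'\in R(x')$, and *maximal monotone* when no larger graph has this property. In the latter case the *resolvent*
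$$P=(I+R)^{-1}$$
is defined everywhere, $2P-I$ is nonexpansive, and $z\mapsto(P(z),z-P(z))$ parametrizes the graph of $R$. We write $R_n\xrightarrow{g}R$ for Painlevé–Kuratowski convergence of the graphs. For maximal monotone mappings this amounts to locally uniform convergence of the resolvents, so it is metrizable. General references are Alberti and Ambrosio [1] and Rockafellar and Wets [14, Chapter 12].

Our starting point is the following result from [12].

**Theorem 1.1** (Pennanen, Rockafellar and Théra). *If $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$, all mappings being maximal monotone on $\mathbb R^d$, and if $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$, then $S_n+T_n\xrightarrow{g}S+T$.*

We ask whether this passage can be reversed. If $R_n\xrightarrow{g}S+T$, can $R_n$ be written as $S_n+T_n$ with $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$? Theorem 1.1 concerns the continuity of addition, and this question concerns its openness. We answer it away from the boundary of the domain, in the following sense.

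For a nonempty open convex set $\Omega$, let $\mathcal M(\Omega)$ consist of the restrictions to $\Omega$ of the maximal monotone mappings whose domain contains $\Omega$. Graphical convergence *on* $\Omega$ means convergence of the graphs in $\Omega\times\mathbb R^d$. We write $U\Subset\Omega$ if $U$ is nonempty, open and convex with compact closure in $\Omega$.

**Definition 1.2.** Let $R$ be maximal monotone and $\Omega\subset\operatorname{dom}R$. A mapping $S\in\mathcal M(\Omega)$ is a *summand* of $R$ on $\Omega$ if $R=S+T$ on $\Omega$ for some $T\in\mathcal M(\Omega)$. It is *stable* if, for every maximal monotone sequence $R_n\xrightarrow{g}R$ and every $U\Subset\Omega$, there are $S_n,T_n\in\mathcal M(U)$, defined for large $n$, such that on $U$
$$R_n=S_n+T_n,\qquad S_n\xrightarrow{g}S,\qquad T_n\xrightarrow{g}T.$$

Call $A(x)=b+Wx$ *rigid* if the matrix $W$ is skew. The summands $\lambda R+A$ with $\lambda\in[0,1]$ and $A$ rigid are stable, and we call them *trivial*. Extremal convex functions are dense when $d\ge2$, by the work of Johansen [10] and Bronshtein [4], so one may expect no other summand to be stable in those dimensions. In the plane this expectation is wrong. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. The next theorem is the main result of the paper.

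**Theorem 1.3.** *Let $R$ be maximal monotone on $\mathbb R^2$ with resolvent $P$, and let $S$ be a summand of $R$ on $\Omega$. Then $S$ is stable if and only if there is a locally Lipschitz $\sigma:P^{-1}(\Omega)\to\mathbb R^2$ such that $\sigma(z)\in S(P(z))$ for all $z$ and, for almost every $z$,*
$$D\sigma=\lambda\,(I-DP)+\omega\,J\,DP\quad\text{for some }\lambda=\lambda(z)\in[0,1],\ \omega=\omega(z)\in\mathbb R.\tag{1.1}$$

A summand that admits such a $\sigma$ will be called *$R$-holomorphic*. The name is explained by the following special cases, in which $ES=\frac12(DS+DS^{\top})$ denotes the *strain* of $S$.

**Corollary 1.4.** *Let $d=2$.*

(a) *If $R=S+T$ on $\Omega$ with $S,T\in\mathcal M(\Omega)$ locally Lipschitz, then $S$ is stable if and only if $ES(x)$ and $ET(x)$ are linearly dependent for almost every $x$.*

(b) *A summand of the identity is stable if and only if it is a holomorphic function of $\zeta=x_1+ix_2$.*

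For example, the summands $\zeta/2+\zeta^k/(2k)$, $k\ge2$, of the identity on the unit disc are stable, while the linear summand $(x_1/3,\,2x_2/3)$ is not.

The stable summands of a planar mapping can also be parametrized. An *oval* is a bounded open convex set $U\subset\mathbb R^2$ with $C^\infty$ boundary of positive curvature. Let $\gamma(\theta)$ be its boundary point with outer normal $\nu=(\cos\theta,\sin\theta)$, and let $\tau=J\nu$. We need the oval to be *admissible* for $R$. This condition, given in Definition 3.3, holds for almost every small enlargement of an oval with closure in $\operatorname{int}\operatorname{dom}R$.

**Theorem 1.5.** *Let $R$ be maximal monotone on $\mathbb R^2$ and let $U$ be an admissible oval. Every summand $S$ of $R$ on $U$ has a limit at almost every point of $\partial U$, and the distribution*
$$m_S=\Big\langle \frac{d}{d\theta}S(\gamma(\theta)),\,\tau(\theta)\Big\rangle$$
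*is a measure with $0\le m_S\le m_R$. The assignment $S\mapsto m_S$ is a bijection from the stable summands on $U$, modulo rigid mappings, onto the set of measures $m$ with $0\le m\le m_R$.*

If $R$ is strongly monotone, then $m_R\ge c\,d\theta$ with $c>0$, so the stable summands on $U$ form an infinite-dimensional family. The other dimensions behave quite differently.

**Theorem 1.6.** *Let $R$ be maximal monotone on $\mathbb R^d$ and let $S$ be a summand of $R$ on $\Omega$. If $d=1$, then $S$ is stable. If $d\ge3$, then $S$ is stable if and only if it is trivial.*

The later work on Theorem 1.1 that we know of, such as that of Pennanen, Revalski and Théra [11] and Penot and Zălinescu [13], passes from the terms to the sum. Summands of a fixed mapping are studied in the theory of Asplund decompositions; see Borwein and Wiersma [3] and Shugart [16].

Two works from other fields are closer to our planar results. Rote, Santos and Streinu [15] found the extreme rays of the cone of monotone mappings on a finite planar set in general position. Each ray stretches just one edge of the convex hull, which is a finite counterpart of the free choice of $m$ in Theorem 1.5. Next, with $N=2P-I$ and $F=(\lambda+i\omega)/2$, equation (1.1) reads $d\sigma=F\,dz-\bar F\,dN$. Chelkak, Laslier and Russkikh [5] obtained closed forms of this kind as limits of discrete holomorphic functions on t-embeddings, under a hypothesis that makes $N$ a strict contraction. In our terms this means that $R$ is Lipschitz and strongly monotone. Here $N$ is an arbitrary nonexpansive mapping, so the equation may degenerate on sets of full measure.

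Section 2 derives a necessary condition for stability and proves Theorem 1.6. Section 3 contains a closure theorem and a uniqueness theorem for (1.1), from which the planar results are deduced in Section 4. Subdifferentials are considered in Section 5.

## 2. SUMMANDS AND STRAINS

We use the following standard facts [1, 14]. A member of $\mathcal M(\Omega)$ is locally bounded and convex-valued, has a closed graph, and is single-valued almost everywhere. Its distributional strain is a positive semidefinite matrix-valued measure. A monotone mapping defined almost everywhere on $\Omega$ extends to exactly one member of $\mathcal M(\Omega)$, and $\mathcal M(\Omega)$ is closed under addition. The domain of a maximal monotone mapping contains the interior of its convex hull. Hence, if $R_n\xrightarrow{g}R$ and $U\Subset\operatorname{int}\operatorname{dom}R$, then $U\subset\operatorname{dom}R_n$ for large $n$.

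**Lemma 2.1.** *A sequence in $\mathcal M(\Omega)$ that is bounded in $L^1_{\rm loc}$ is uniformly bounded on compact sets, and a subsequence converges graphically on $\Omega$ to a member of $\mathcal M(\Omega)$. In $\mathcal M(\Omega)$, graphical convergence is equivalent to convergence in $L^1_{\rm loc}$. It implies convergence at every point where the limit is single-valued.*

*Proof.* Enclose a given point in the interior of a simplex in $\Omega$. If $\{S_n\}$ is bounded in $L^1_{\rm loc}$, or converges graphically, then $S_n$ has a value of bounded norm near each vertex. By [12, Lemma 2.1] the $S_n$ are uniformly bounded near the given point. The Arzelà–Ascoli theorem, applied to the resolvents of maximal extensions, gives the subsequence.

If $S_n\xrightarrow{g}S$, the cluster points of $S_n(x)$ lie in $S(x)$. This gives the pointwise convergence and hence convergence in $L^1_{\rm loc}$. The converse follows by passing to subsequences. $\square$

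Let $R=S+T$ on $U$. Each $u\in S(x)$ comes with some $r\in R(x)$ such that $r-u\in T(x)$, and any two such triples satisfy
$$0\le\langle u-u',x-x'\rangle\le\langle r-r',x-x'\rangle.\tag{2.1}$$
Conversely, if (2.1) holds on a set of full measure, then $S$ is a summand. So limits of summands are summands, and convergence of $R_n$ and $S_n$ implies that of $T_n$. Note also that $0\le ES\le ER$, and that $S(x)$ lies in a translate of $R(x)$.

**Lemma 2.2.** *If $U$ is bounded and $|R|\le M$ on $U$, then each summand of $R$ on $U$ differs by a rigid mapping from one bounded by $CM$, where $C$ depends only on $U$.*

*Proof.* Fix affinely independent points $a_0,\dots,a_d\in U$ and take $u_i\in S(a_i)$. The kernel of the linear map $(u_i)\mapsto(\langle u_i-u_j,a_i-a_j\rangle)$ consists of the restrictions of rigid mappings. By (2.1) we can thus subtract a rigid mapping to get $|u_i|\le CM$. For $u\in S(x)$, (2.1) then bounds every $\langle u,x-a_i\rangle$, hence every $\langle u,a_i-a_0\rangle$, hence $u$. $\square$

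Call a mapping *regular* if it is $C^\infty$ on $\mathbb R^d$ with positive definite strain. Call it *uniformly regular* if, in addition, its first and second derivatives are bounded and its strain is at least $cI$ for some $c>0$. Uniformly regular mappings are dense among the maximal monotone ones: mollify a Yosida regularization and add a small multiple of $I$.

Given a summand $S$ of $R$ on $\Omega$ and $U\Subset\Omega$, put
$$\Delta_U(R')=\inf\{\|S'-S\|_{L^1(U)}\mid S'\text{ is a summand of }R'\text{ on }U\}.$$

**Lemma 2.3.** *The summand $S$ is stable if and only if $\Delta_U(R_n)\to0$ for all $U\Subset\Omega$ and all $R_n\xrightarrow{g}R$. It suffices to check this for regular $R_n$.*

*Proof.* The first claim follows from Lemma 2.1; for necessity, apply the definition on a set slightly larger than $U$. By Lemma 2.1 and Fatou's lemma, $\Delta_U$ is lower semicontinuous among mappings whose domain contains $U$. So if $\Delta_U(R_n)>\epsilon$, the same is true for a regular mapping arbitrarily close to $R_n$. $\square$

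As in [4, 10], we test stability on polyhedral mappings with few summands.

**Lemma 2.4.** *Let $d\ge2$, let $S$ be a stable summand of $R$ on $\Omega$, and let $U\Subset\Omega$ and $\epsilon>0$. Every uniformly regular $R'$ close enough to $R$ has a summand $S'$ on $U$ such that $\|S'-S\|_{L^1(U)}\le\epsilon$ and*
$$ES'=\lambda\,ER'\quad\text{for some function }\lambda:U\to[0,1].\tag{2.2}$$

*Proof.* By Lemma 2.3, $\Delta_U<\epsilon$ on an open neighborhood of $R$. Take $R'$ in this neighborhood. For small $\eta>0$ and $a\in\eta\mathbb Z^d$, let $Q_a$ be the open cube with center $a$ and side $\eta-\eta^{3/2}$. Put
$$L_a(x)=R'(a)+DR'(a)(x-a),\qquad G_a=ER'(a).$$
Choose $q_1,\dots,q_d$ with $\langle G_aq_i,q_j\rangle$ equal to $1$ for $i=j$ and to $\frac12$ otherwise, and let $\Lambda_a$ be the lattice they generate. For $0<t\le\eta^2$, let $\pi(x)$ be the point of $t\Lambda_a$ nearest to $x$ in the norm defined by $G_a$. Set
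$$R_{\eta,t}(x)=L_a(x)+G_a(\pi(x)-x)\quad\text{for almost every }x\in Q_a.$$

On $Q_a$ this is the sum of a rigid mapping and the monotone mapping $G_a\pi$. It is within $C\eta^2$ of $R'$. Points in different cubes are at least $\eta^{3/2}$ apart, so for such points and small $\eta$,
$$\langle R_{\eta,t}(x)-R_{\eta,t}(y),x-y\rangle\ge c|x-y|^2-2C\eta^2|x-y|\ge0 .$$
Extend $R_{\eta,t}$ to a maximal monotone mapping; its domain is $\mathbb R^d$. Every point of the graph of $R'$ is within $O(\eta)$ of its graph, so the two resolvents differ uniformly by $O(\eta)$. Thus for small $\eta$ it has a summand $S_{\eta,t}$ on $U$ within $\epsilon$ of $S$ in $L^1(U)$.

Fix $\eta$ and let $t\to0$ along a sequence for which $R_{\eta,t}\xrightarrow{g}R_\eta$, and $S_{\eta,t}\xrightarrow{g}S_\eta$ on $U$. Then $R_\eta=L_a$ on $Q_a$. We claim that
$$ES_\eta=\lambda_\eta G_a\ \text{ on }Q_a\cap U,\qquad 0\le\lambda_\eta\le1.\tag{2.3}$$

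We argue on compact subsets of $Q_a\cap U$. On the Voronoi cell of $p\in t\Lambda_a$ the strain of $R_{\eta,t}$ vanishes, so there $S_{\eta,t}(x)=b_p+W_p(x-p)$ with $W_p$ skew. Let $A^+$ and $A^-$ be the rigid mappings on the two sides of a facet. For $x,y$ in the facet, monotonicity gives
$$\langle A^+(x)-A^-(x),x-y\rangle=\langle A^+(x)-A^-(y),x-y\rangle\ge0.$$
The jump is therefore normal to the facet, and it contributes only to the symmetric part of $DS_{\eta,t}$. Hence the piecewise constant function with values $W_p$ is the skew part of $DS_{\eta,t}$, and it converges in distributions to the skew part of $DS_\eta$. Since $b_p$ is the mean of $S_{\eta,t}$ over its cell, the piecewise constant function with values $b_p$ converges to $S_\eta$ in $L^1_{\rm loc}$.

Let $q$ be one of the vectors $q_i$ or $q_i-q_j$, $i\neq j$. Its $G_a$-length is $1$, which is minimal because squared lengths in $\Lambda_a$ are integers. So the cells of $p$ and $p+tq$ share a facet through $p+tq/2$ with normal $G_aq$. Evaluating the jump there, we get for every $v\perp G_aq$
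$$\Big\langle v,\ \frac{b_{p+tq}-b_p}{t}-\frac{W_p+W_{p+tq}}2\,q\Big\rangle=0 .$$
In the limit, $\langle v,ES_\eta\,q\rangle=0$. Here $ES_\eta$ is a function, since $0\le ES_\eta\le G_a$. Almost everywhere, all $q_i$ and $q_i-q_j$ are eigenvectors of $G_a^{-1}ES_\eta$, so this matrix is scalar. This proves (2.3).

Now let $\eta\to0$. Then $R_\eta\xrightarrow{g}R'$, and $G^\eta=\sum_aG_a1_{Q_a}$ tends to $ER'$ in $L^1_{\rm loc}$. Setting $\lambda_\eta=0$ off the cubes, we have on $U$
$$0\le ES_\eta-\lambda_\eta G^\eta\le ER_\eta-G^\eta,$$
and the right side tends to zero in distributions. Along a subsequence, $S_\eta\xrightarrow{g}S'$ and $\lambda_\eta\to\lambda$ weakly$^*$. This gives (2.2), and Fatou's lemma gives the bound. $\square$

Every strain $e$ satisfies Saint-Venant's identities [9]
$$\partial_k\partial_le_{ij}+\partial_i\partial_je_{kl}-\partial_i\partial_le_{kj}-\partial_k\partial_je_{il}=0.\tag{2.4}$$
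Let $G=ER'$ with $R'$ regular, and let $(G^{kl})$ be the inverse matrix. If $\lambda G$ is a strain, the terms of (2.4) containing no derivative of $\lambda$ cancel, because $G$ is a strain too. Contracting with $G^{kl}$ and summing over repeated indices, we obtain
$$(d-2)\,\partial_i\partial_j\lambda+(G^{kl}\partial_k\partial_l\lambda)\,G_{ij}=B_{ij}^m\,\partial_m\lambda,\tag{2.5}$$
with smooth coefficients that depend only on $G$. A second contraction gives an equation with principal part $(2d-2)G^{kl}\partial_k\partial_l\lambda$. By elliptic regularity, the function $\lambda$ in Lemma 2.4 is $C^\infty$. So is $S'$, whose second derivatives are combinations of first derivatives of $ES'$.

*Proof of Theorem 1.6.* Let $d=1$. By (2.1), $S=\phi\circ R$ almost everywhere on $\Omega$ for some nondecreasing 1-Lipschitz function $\phi$, which we extend to $\mathbb R$ with the same properties. The mappings $\phi\circ R_n$ define summands of $R_n$ that converge to $S$.

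Let $d\ge3$ and let $S$ be stable. Eliminating the trace term from (2.5) gives
$$\partial_i\partial_j\lambda=\Gamma_{ij}^m\,\partial_m\lambda,\tag{2.6}$$
where $\Gamma$ is smooth and depends only on $G$. Along a segment this is a linear differential equation for $\nabla\lambda$. So if $\nabla\lambda$ vanishes at one point of a convex set, it vanishes throughout.

Fix $U\Subset\Omega$ and a uniformly regular $R'$ close to $R$. By a compactly supported change that is small in $C^1$, make $R'$ affine on a small ball in $U$. Let $\vartheta$ be the polar angle in the first two coordinates about the center of the ball. Add $\delta\chi\nabla\vartheta$ to $R'$, where $\delta>0$ is small and $\chi$ is a smooth cutoff supported in the ball away from the axis. We take $\chi=1$ on a tubular neighborhood $O$ of a circle around the axis. The new $R'$ is uniformly regular and close to $R$. On $O$ its strain is $D^2f$, where $f$ is a quadratic function plus the multivalued function $\delta\vartheta$.

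Take $S'$ and $\lambda$ from Lemma 2.4. For every affine function $a$ we have, locally in $O$,
$$E(a\nabla f-f\nabla a)=a\,D^2f .$$
So all affine functions solve (2.6) on $O$, which means that $\Gamma=0$ there. Hence $\lambda$ is affine on $O$, and $S'-\lambda\nabla f+f\nabla\lambda$ is locally rigid. Rigid mappings that agree on an open set coincide, so this expression returns to itself when continued around the circle. But it changes by $2\pi\delta\nabla\lambda$. Thus $\nabla\lambda=0$ on $O$, and hence on $U$.

It follows that $S$ is a limit in $L^1(U)$ of mappings $\lambda_nR_n+A_n$, where $R_n\xrightarrow{g}R$, the $\lambda_n\in[0,1]$ are constants and the $A_n$ are rigid. So $ES=\lambda_UER$ on $U$ for a constant $\lambda_U\in[0,1]$. Exhaust $\Omega$ by such sets and let $\lambda$ be a cluster point of these constants. Then $E(S-\lambda R)=0$ on $\Omega$, so $S$ is trivial. $\square$

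## 3. HOLOMORPHIC SUMMANDS

From now on $d=2$. We use the area and coarea formulas [6], and the identity $\int du\wedge dv=0$ for locally Lipschitz functions one of which has compact support. This identity implies that Jacobian determinants converge weakly along uniformly convergent equi-Lipschitz sequences. We also need the factorization theorem for quasiregular mappings [2, Section 5.5].

**Theorem 3.1** (Stoïlow factorization). *A nonconstant $C^1$ mapping $\Phi$ of a plane domain with $|D\Phi|^2\le K\det D\Phi$ is a holomorphic function composed with a sense-preserving homeomorphism. In particular, every solution of $\Phi(x)=p$ is isolated and has local degree at least one.*

For a symmetric matrix $G$ we have
$$\det\big(t(G+cJ)+sJ\big)=t^2\det G+(tc+s)^2.\tag{3.1}$$
Wherever $DP$ exists, it is a limit of matrices $(I+M)^{-1}$ with $M$ monotone. Hence
$$\det\big(t(I-DP)+sJ\,DP\big)\ge0\quad\text{for all }t,s\in\mathbb R.\tag{3.2}$$
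The next proof passes to the limit in this inequality, in the manner of compensated compactness [17].

**Theorem 3.2.** *Let $R_n\xrightarrow{g}R$ with $R_n$ regular, and let $\Omega\subset\operatorname{dom}R$ be the union of a nondecreasing sequence of open convex sets $\Omega_n$. Let $S_n$ be a smooth summand of $R_n$ on $\Omega_n$ with $ES_n=\lambda_nER_n$ for some function $\lambda_n$. If $S_n\to S\in\mathcal M(\Omega)$ in $L^1_{\rm loc}(\Omega)$, then $S$ is $R$-holomorphic.*

*Proof.* Write $DS_n=\lambda_nDR_n+\omega_nJ$, where $0\le\lambda_n\le1$. We first bound $\omega_n$. Suppose that $|S_n|+|R_n|\le M$ on a closed disc in $\Omega_n$ with center $x$ and radius $\delta$. Let $y\ne x$ be an interior point of the disc. Since $R_n$ is strictly monotone, there are unique $t,s$ with
$$S_n(y)-S_n(x)=t\big(R_n(y)-R_n(x)\big)+sJ(y-x),$$
and $t\in[0,1]$ by (2.1). The mapping $\Phi=S_n-tR_n-sJ$ takes the same value at $x$ and $y$. Its derivative is $(\lambda_n-t)DR_n+(\omega_n-s)J$. By (3.1) it satisfies the inequality of Theorem 3.1 on the disc, with $K$ depending on $n$.

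If $|s|>2M/\delta$, the term $sJ$ dominates in $\Phi-\Phi(x)$ on the boundary circle. Then $\Phi$ is nonconstant and has degree one at the value $\Phi(x)$, which contradicts Theorem 3.1. Thus $|s|\le2M/\delta$, and letting $y\to x$ gives $|\omega_n(x)|\le2M/\delta$. By Lemma 2.1, the $\omega_n$ are uniformly bounded on compact sets.

Let $P_n$ be the resolvent of $R_n$ and put $\sigma_n=S_n\circ P_n$. Then
$$D\sigma_n=(\lambda_n\circ P_n)(I-DP_n)+(\omega_n\circ P_n)\,J\,DP_n.\tag{3.3}$$
Along a subsequence, $\sigma_n$ converges locally uniformly on $P^{-1}(\Omega)$ to a locally Lipschitz $\sigma$, and the two coefficients in (3.3) converge locally weakly$^*$. Graphical convergence gives $\sigma(z)\in S(P(z))$. Passing to the limit in (2.1) and differentiating, we get almost everywhere
$$0\le\langle D\sigma\,\xi,DP\,\xi\rangle\le H(\xi)\quad\text{for all }\xi,\tag{3.4}$$
where
$$H(\xi)=\langle(I-DP)\xi,DP\,\xi\rangle=\tfrac14\big(|\xi|^2-|(2DP-I)\xi|^2\big).$$

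On the set where $H\equiv0$, the matrix $2DP-I$ is orthogonal. Its Frobenius norm is then at least that of $2DP_n-I$. So the weak convergence $DP_n\to DP$ is strong in $L^2$ on bounded parts of this set, and there (1.1) follows from (3.3).

Consider the set where $H\not\equiv0$. By (3.2), (3.3) and weak continuity of Jacobians, almost everywhere
$$\det\big(D\sigma-t(I-DP)-sJ\,DP\big)\ge0\quad\text{for all }t,s.$$
Together with (3.2), this makes the determinant nonnegative on the span of $D\sigma$, $I-DP$ and $J\,DP$. The span has dimension at most two, since otherwise it would contain a nonzero symmetric matrix of trace zero. On the other hand, $H\not\equiv0$ and $\langle J\,DP\,\xi,DP\,\xi\rangle=0$ imply that $I-DP$ and $J\,DP$ are linearly independent. Thus $D\sigma=\lambda(I-DP)+\omega J\,DP$, and (3.4) gives $\lambda\in[0,1]$. $\square$

We turn to boundary values. Near the boundary of an oval we use the positively oriented coordinates $(\rho,\theta)$ given by $x=\gamma(\theta)+\rho\,\nu(\theta)$.

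**Definition 3.3.** An oval $U$ with closure in $\operatorname{int}\operatorname{dom}R$ is *admissible* if

- (i) $R(\gamma(\theta))$ is a singleton for almost every $\theta$;
- (ii) no $R(\gamma(\theta))$ contains a nondegenerate segment parallel to $\nu(\theta)$;
- (iii) the area of $P^{-1}(\{-\epsilon<\rho<0\})$ is $O(\epsilon)$ as $\epsilon\to0$.

**Lemma 3.4.** *If $U$ is an oval with closure in $\operatorname{int}\operatorname{dom}R$, then $U_t=\{x\mid\operatorname{dist}(x,U)<t\}$ is admissible for almost every small $t>0$.*

*Proof.* Fubini's theorem gives (i). Condition (iii) holds wherever the area of $P^{-1}(U_t)$, a finite nondecreasing function of $t$, is differentiable.

For (ii), let $K$ be the set where $P$ is not differentiable or $\nabla(\rho\circ P)=0$. By the coarea formula, $K$ meets almost every level set of $\rho\circ P$ in a set of length zero. If (ii) fails at $x\in\partial U_t$, then $P=x$ on a segment parallel to $\nu$. At a point of differentiability on this segment, $DP\,\nu=0$. As $DP+DP^\top\ge0$, it follows that $\nabla(\rho\circ P)=DP^\top\nu=0$. So the whole segment lies in $K$, and $t$ is exceptional. $\square$

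Let $S$ be a summand on an admissible oval $U$. It is bounded by Lemma 2.2. For $x\in\partial U$, let $S[x]$ be the set of all $u$ for which there is $r\in R(x)$ with
$$0\le\langle S(y)-u,y-x\rangle\le\langle R(y)-r,y-x\rangle$$
at all $y\in U$ where $R$ is single-valued. By (2.1), $S[x]$ contains every cluster value of $S$ at $x$.

**Lemma 3.5.** *For each $x\in\partial U$ there is a vector $e$ with $\langle e,\nu\rangle<0$ such that $\langle\cdot,e\rangle$ is constant on $S[x]$ for every summand $S$ on $U$. If $R(x)$ is a singleton, so is $S[x]$. Moreover, $0\le m_S\le m_R$.*

*Proof.* By (ii), the convex set $R(x)$ lies on a line not parallel to $\nu$. Choose a unit vector $e$ orthogonal to this line with $\langle e,\nu\rangle<0$. For $u,u'\in S[x]$,
$$|\langle u-u',y-x\rangle|\le\max_{r\in R(x)}\langle R(y)-r,y-x\rangle .$$
Let $y\to x$ with $(y-x)/|y-x|\to e$. The cluster points of $R(y)$ lie in $R(x)$, so $\langle u-u',e\rangle=0$. If $R(x)$ is a singleton, every inward direction can serve as $e$, and then $u=u'$.

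By (i), $S$ therefore has boundary values almost everywhere. They satisfy
$$\langle S(\gamma(\theta+t))-S(\gamma(\theta)),\gamma(\theta+t)-\gamma(\theta)\rangle\ge0.$$
Divide by $t^2$ and let $t\to0$ in distributions. Since $\gamma'$ is a positive multiple of $\tau$, we get $m_S\ge0$. In the same way, $m_R-m_S=m_T\ge0$. $\square$

Uniqueness comes from expressing an area by a boundary integral and applying Wirtinger's inequality, as in Hurwitz's proof of the isoperimetric inequality.

**Theorem 3.6.** *If $S$ and $S'$ are $R$-holomorphic summands on an admissible oval $U$ and $m_S=m_{S'}$, then they differ by a rigid mapping.*

*Proof.* Let $\sigma,\sigma'$ be as in (1.1), and let $Z=P^{-1}(U)$. Put $V=S-S'-sJ$, defined almost everywhere on $U$, and write its boundary values as $g_0\nu+h_0\tau$. Since $\int\langle J\gamma,\tau\rangle\,d\theta$ is the perimeter of $U$, we can choose the constant $s$ so that $\int h_0\,d\theta=0$. The hypothesis $m_S=m_{S'}$ says that
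$$h_0'+g_0=0.\tag{3.5}$$
In particular $h_0$ is Lipschitz. The mapping $w=\sigma-\sigma'-sJP$ is bounded and locally Lipschitz on $Z$, and almost everywhere
$$Dw=\lambda(I-DP)+\omega J\,DP,\qquad|\lambda|\le1.\tag{3.6}$$
By (3.2), $\det Dw\ge0$. We shall prove that
$$2\int_Z\det Dw\,dz=\int_0^{2\pi}\big(h_0^2-(h_0')^2\big)\,d\theta.\tag{3.7}$$

Near the boundary, regard $\rho,\theta,\nu,\tau$ as functions of $z$ through $x=P(z)$. Write $w=g\nu+h\tau$ and
$$\beta=\langle dw,\tau\rangle=dh+g\,d\theta.$$
A direct computation gives
$$w_1\,dw_2-w_2\,dw_1=(h^2-g^2)\,d\theta+2g\beta-d(gh).\tag{3.8}$$
Let $Z_\epsilon=\{-2\epsilon<\rho<-\epsilon\}\subset Z$. Let $\psi_\epsilon$ be the continuous function that is affine in $\rho$ on $Z_\epsilon$, vanishes where $\rho\ge-\epsilon$, and equals $1$ on the rest of $Z$. It is Lipschitz with compact support in $Z$. For a 1-form $\alpha$, put
$$L_\epsilon(\alpha)=-\int_Z d\psi_\epsilon\wedge\alpha=\frac1\epsilon\int_{Z_\epsilon}d\rho\wedge\alpha .$$
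This functional has three properties.

- (a) $L_\epsilon(dF)=0$ for locally Lipschitz $F$.
- (b) $L_\epsilon(F(\theta,g,h)\,d\theta)\to\int F(\theta,g_0,h_0)\,d\theta$ for continuous $F$. Indeed, $\det DP\ge0$ and almost every $x$ has just one preimage under $P$. So the area formula turns the left side into $\epsilon^{-1}\int_{-2\epsilon}^{-\epsilon}\int F\,d\theta\,d\rho$, and dominated convergence applies.
- (c) $|L_\epsilon(F\beta)|\le C\sup_{Z_\epsilon}|F|$. Indeed, (3.6) gives $\beta=\lambda\langle(I-DP)\,dz,\tau\rangle+\omega\,d\rho$. So $d\rho\wedge\beta$ has density at most $1$ in absolute value, and (iii) applies.

We show that $L_\epsilon(g\beta)\to0$. By Lemma 3.5, for each $x\in\partial U$ the function $\langle w,e\rangle$ has a limit as $P(z)\to x$. Since $\langle e,\nu\rangle\ne0$, there are constants $\kappa,k$ with $g-\kappa h-k\to0$ as $P(z)\to x$. Given $\delta>0$, compactness and a partition of unity in $\theta$ yield smooth functions $\kappa(\theta),k(\theta)$ such that $|g-\kappa h-k|\le\delta$ on $Z_\epsilon$ for all small $\epsilon$. By (a), (b) and (3.5),
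$$L_\epsilon\big((\kappa h+k)\beta\big)=L_\epsilon\Big(\big[(\kappa h+k)g-\tfrac12\kappa'h^2-k'h\big]d\theta\Big)\longrightarrow-\int\big(\tfrac12\kappa h_0^2+kh_0\big)'d\theta=0 .$$
Then (c) gives $\limsup|L_\epsilon(g\beta)|\le C\delta$, and $\delta$ is arbitrary.

Now apply $L_\epsilon$ to (3.8). The left side becomes $2\int\psi_\epsilon\det Dw$, and letting $\epsilon\to0$ proves (3.7).

By Wirtinger's inequality the right side of (3.7) is nonpositive, and it vanishes only if $h_0=\langle b,\tau\rangle$ for a constant vector $b$. So $\det Dw=0$ almost everywhere. After subtracting $b$ from $V$ and $w$, we also have $h_0=0$. It remains to show that $V=0$.

By (3.2) and (3.6), the polynomial $t\mapsto\det(Dw+tJ\,DP)$ is nonnegative. It vanishes at $0$, so its linear term vanishes:
$$dw_1\wedge dP_1+dw_2\wedge dP_2=0.$$
For $\phi\in C_c^\infty(U)$, this and the area formula give
$$0=\sum_i\int_Zd\big((\phi\circ P)w_i\big)\wedge dP_i=\int_U(V_2\,\partial_1\phi-V_1\,\partial_2\phi)\,dx .$$
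Thus $V=\nabla u$ with $u$ Lipschitz on $\overline U$. Since $h_0=0$, integration along curves $\rho=\text{const}$ approaching $\partial U$ shows that $u$ is constant on $\partial U$.

Each set $w(P^{-1}(x))$ is convex. If $R(x)$ lies on a line, then so does $S(x)-S'(x)$, and $w(P^{-1}(x))$ is a connected subset of a line. Otherwise $P^{-1}(x)=x+R(x)$ has an interior. There $DP=0$ and $Dw=\lambda I$, so $\det Dw=0$ makes $w$ constant on $P^{-1}(x)$.

The Clarke subdifferential of $u$ at $x$ is the convex hull of the limits of gradients taken outside any given null set [14, Theorem 9.61]. It is therefore contained in $w(P^{-1}(x))$. If $u$ were not constant, then for every small $p$ the function $u-\langle p,\cdot\rangle$ would have an extremum in $U$, so that $p\in w(Z)$. But $w(Z)$ has area zero, because $\det Dw=0$. Hence $V=0$. $\square$

## 4. STABILITY IN THE PLANE

In the plane, the identities (2.4) for $e=\lambda G$ reduce to the single equation
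$$\partial_2^2(\lambda G_{11})-2\,\partial_1\partial_2(\lambda G_{12})+\partial_1^2(\lambda G_{22})=0.\tag{4.1}$$
On a convex domain this equation is also sufficient for $\lambda G$ to be a strain [9]. The approximating summands will come from its Dirichlet problem.

**Lemma 4.1.** *Let $U$ be an admissible oval for $R$, and let $R_n\xrightarrow{g}R$ with $R_n$ regular. Then $m_{R_n}\to m_R$ weakly. Suppose that $\varphi_n:\partial U\to[0,1]$ are smooth and $\varphi_nm_{R_n}\to m$ weakly. Let $\lambda_n$ solve (4.1) in $U$ with $G=ER_n$ and boundary values $\varphi_n$. Then there are uniformly bounded summands $S_n$ of $R_n$ on $U$ with $ES_n=\lambda_nER_n$. Every cluster point $S'$ of $\{S_n\}$ is $R$-holomorphic and satisfies $m_{S'}=m$.*

*Proof.* By Lemma 2.1 and (i), $R_n\to R$ boundedly and almost everywhere on $\partial U$. So the nonnegative measures $m_{R_n}$ converge to $m_R$ in distributions, and hence weakly.

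For each $n$, equation (4.1) is uniformly elliptic on $\overline U$ with smooth coefficients. It has no term of order zero, since $G$ is a strain. Thus $\lambda_n$ exists, is unique, belongs to $C^\infty(\overline U)$ and takes values in $[0,1]$; see [7, Chapters 3 and 6]. Choose $S_n\in C^\infty(\overline U)$ with $ES_n=\lambda_nER_n$. Integration along segments gives (2.1) on $\overline U$, and by Lemma 2.2 we may take the $S_n$ uniformly bounded. Since $\gamma'$ is parallel to $\tau$, we have $m_{S_n}=\varphi_nm_{R_n}$.

Let a subsequence converge to $S'$ on $U$. By Theorem 3.2, $S'$ is $R$-holomorphic. If $R$ is single-valued at $x\in\partial U$, then (2.1) shows that every cluster point of $S_n(x)$ along this subsequence lies in $S'[x]$. This set is a singleton by Lemma 3.5. So the boundary values converge boundedly and almost everywhere, and $m_{S'}=\lim\varphi_nm_{R_n}=m$. $\square$

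*Remark 4.2.* Suitable $\varphi_n$ exist for every $m$ with $0\le m\le m_R$. Write $m=\varphi\,m_R$, approximate $\varphi$ in $L^1(m_R)$ by smooth functions with values in $[0,1]$, and take a diagonal sequence.

*Proof of Theorem 1.3.* Suppose that $S$ is stable, and exhaust $\Omega$ by sets $\Omega_n\Subset\Omega$. Lemma 2.4 and the discussion after it give regular $R_n\xrightarrow{g}R$ with smooth summands $S_n$ on $\Omega_n$ such that $ES_n=\lambda_nER_n$ and $\|S_n-S\|_{L^1(\Omega_n)}\le1/n$. By Theorem 3.2, $S$ is $R$-holomorphic.

Conversely, suppose that $S$ is $R$-holomorphic and let $U_0\Subset\Omega$. Bounded convex sets can be approximated by ovals, so Lemma 3.4 gives an admissible oval $U$ with $U_0\subset U\Subset\Omega$. Let $R_n\xrightarrow{g}R$ be regular, and apply Lemma 4.1 with $m=m_S$. Each subsequence of $\{S_n\}$ has a further subsequence converging in $L^1(U)$ to some $S'$. By Theorem 3.6, $S=S'+A$ on $U$ with $A$ rigid. Along that subsequence, the summands $S_n+A$ converge to $S$. Hence $\Delta_{U_0}(R_n)\le\Delta_U(R_n)\to0$, and $S$ is stable by Lemma 2.3. $\square$

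*Proof of Corollary 1.4.* If $R$ is locally Lipschitz on $\Omega$, then $P$ is a locally bi-Lipschitz bijection of $P^{-1}(\Omega)$ onto $\Omega$, and necessarily $\sigma=S\circ P$. So $S$ is $R$-holomorphic exactly when it is locally Lipschitz and $DS=\lambda DR+\omega J$ almost everywhere with $\lambda\in[0,1]$. This equation means that $ES=\lambda(ES+ET)$. For positive semidefinite matrices that is the same as linear dependence, which gives (a). For $R=I$ it is the Cauchy–Riemann system, and the bounds on $\lambda$ hold for any summand. This gives (b). $\square$

*Proof of Theorem 1.5.* The first assertion is contained in Lemma 3.5. By Theorem 1.3 with $\Omega=U$, the stable summands on $U$ are the $R$-holomorphic ones. Adding a rigid mapping does not change $m_S$. Injectivity is then Theorem 3.6, and surjectivity follows from Lemma 4.1 and Remark 4.2. $\square$

## 5. CONNECTIONS WITH CONVEX FUNCTIONS

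Let $f$ be a closed proper convex function on $\mathbb R^2$ that is finite on $\Omega$. Let $a$ be an affine function with $0\le a\le1$ on $\Omega$. Then
$$S=a\,\partial f-f\,\nabla a$$
has strain $a\,D^2f$. It is a summand of $\partial f$ on $\Omega$, the complement being given by the same formula with $1-a$ in place of $a$.

Put $r=z-P(z)$ and $\sigma=a(P)\,r-f(P)\nabla a$. The Moreau envelope $f(P)+\frac12|r|^2$ has gradient $r$, so $\nabla(f\circ P)=DP^\top r$ almost everywhere. Therefore
$$D\sigma=a(P)(I-DP)+\big(r\,\nabla a^\top-\nabla a\,r^\top\big)DP .$$
The matrix in the last parentheses is skew, so this is (1.1). Thus $S$ is stable, however singular $f$ may be. The same formula defines a summand when $d\ge3$, but by Theorem 1.6 it is then stable only if $a$ is constant on the support of $D^2f$ in $\Omega$.

When $G$ is a Hessian, (4.1) is the linearized Monge–Ampère equation. This leads to a convergence theorem with no uniform ellipticity and no bounds on the Monge–Ampère measures. For a discrete result of a similar kind, with the Laplacian as limit, see Gurel-Gurevich, Jerison and Nachmias [8].

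**Corollary 5.1.** *Let $f_n\in C^\infty(\mathbb R^2)$ have positive definite Hessians and epi-converge to a closed proper convex function $f$. Let $U$ be an admissible oval for $\partial f$, let $\varphi\in C^\infty(\partial U)$, and let $\lambda_n$ solve*
$$\operatorname{tr}\big((\operatorname{cof}D^2f_n)\,D^2\lambda_n\big)=0\ \text{ in }U,\qquad\lambda_n=\varphi\ \text{ on }\partial U.$$
*Then $\lambda_nD^2f_n$ converges in distributions on $U$ to a limit that depends only on $f$, $U$ and $\varphi$.*

*Proof.* By Attouch's theorem [14, Theorem 12.35], the epi-convergence implies $\nabla f_n\xrightarrow{g}\partial f$. In particular $D^2f_n\to D^2f$ on $U$, so by linearity we may assume $0\le\varphi\le1$. The rows of $\operatorname{cof}D^2f_n$ are divergence free, so $\lambda_n$ solves (4.1) with $G=D^2f_n$.

Apply Lemma 4.1 with $\varphi_n=\varphi$ and $m=\varphi\,m_{\partial f}$. By Theorem 1.5, up to a rigid mapping there is just one stable summand $S$ with $m_S=m$. Every cluster point of $\{S_n\}$ therefore has strain $ES$, and so $\lambda_nD^2f_n=ES_n\to ES$. $\square$
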